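\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ent}{\mathrm{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QSZK}{\mathsf{QSZK}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\QSD}{\mathrm{QSD}}

\title{The Complexity of Estimating Quantum Relative Entropies:\\
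A $\QSZK$--$\PSPACE$ Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative entropies measure how well two quantum states can be told apart. For states given by circuits, estimating the von Neumann relative entropy was known to be $\QSZK$-hard, and estimating the Tsallis relative entropy was known to be $\QSZK$-complete for widely separated thresholds. We determine the complexity of these problems. The von Neumann relative entropy of $n$-qubit states is $\PSPACE$-complete to estimate, even within a factor of $n^{1-\delta}$. More generally, the $\alpha$-$z$ relative entropies obey a dichotomy: they are $\QSZK$-complete if $\alpha<1$ and $z<\infty$, with containment for every inverse-polynomial gap, and $\PSPACE$-complete otherwise. The geometric relative entropies are $\PSPACE$-complete too. Thus, of the four standard quantum Hellinger distances, which coincide on commuting states, two are $\QSZK$-complete and two are $\PSPACE$-complete. The containment in $\QSZK$ comes from a general theorem that expresses traces computed by block-encoding algorithms through von Neumann entropies, with no dependence on the rank.
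\end{abstract}

\section{Introduction}

Deciding how different two quantum states are is one of the basic tasks of quantum information theory. The central measure is the von Neumann relative entropy \cite{Ume62},
\[
\D(\rho\|\sigma)=\tr\bigl(\rho(\log\rho-\log\sigma)\bigr).
\]
Since $\rho$ and $\sigma$ need not commute, it has many inequivalent extensions to orders $\alpha\neq1$. Bao, Gao, and Wang \cite{BGW25} studied the estimation of one of them, the quantum Tsallis relative entropy of order $\alpha\in(0,1)$. They gave efficient algorithms for states of low rank. For general circuit-prepared states, they proved $\QSZK$-completeness when the two thresholds of the decision problem are far apart. They asked whether this restriction can be loosened, and what happens for the other quantum Hellinger distances of \cite{BGJ19,PV20}. For the von Neumann relative entropy itself, their comparison records only $\QSZK$-hardness \cite{BASTS10}.

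In this paper, we study the whole $\alpha$-$z$ family \cite{AD15}. For $\alpha\neq 1$ and $\alpha,z>0$, let
\[
Q_{\alpha,z}(\rho\|\sigma)=\tr\Bigl(\bigl(\rho^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}\rho^{\frac{\alpha}{2z}}\bigr)^{z}\Bigr),
\qquad
\D_{\alpha,z}(\rho\|\sigma)=\frac{1-Q_{\alpha,z}(\rho\|\sigma)}{1-\alpha}.
\]
The choice $z=1$ is the Tsallis (Petz) relative entropy, $z=\alpha$ is the sandwiched one, and $z=\infty$ denotes the log-Euclidean one \cite{MO17}. We also consider the geometric relative entropy $\widehat\D_\alpha$ \cite{Mat13}. The last two are defined in Section~\ref{sec:measures}. The R\'enyi versions $\frac{1}{\alpha-1}\log Q$ are increasing functions of these quantities, so for constant thresholds they give the same decision problems.

Our contribution is to classify all of these quantities. Table~\ref{tab} compares the results with earlier work. In particular, the von Neumann relative entropy is much harder than the von Neumann entropy, unless $\QSZK=\PSPACE$.

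\begin{table}[ht]
\centering\small
\caption{Deciding whether a relative entropy is at least $a$ or at most $b$. A slash means that we know of no earlier classification.}
\label{tab}
\begin{tabular}{lll}
\toprule
Relative entropy & Earlier work & This paper\\
\midrule
Tsallis, $\alpha<1$ & $\QSZK$-complete if $b\ll a^4$ \cite{BGW25} & $\QSZK$-complete\\
Sandwiched and $\alpha$-$z$, $\alpha<1$, $z<\infty$ & Special cases, e.g., \cite{Wat02} & $\QSZK$-complete\\
Von Neumann & $\QSZK$-hard \cite{BASTS10} & $\PSPACE$-complete\\
Tsallis, sandwiched and $\alpha$-$z$, $\alpha>1$ & / & $\PSPACE$-complete\\
Log-Euclidean and geometric & / & $\PSPACE$-complete\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main results}

For a measure $\Delta$, the problem $\QSD_\Delta[a,b]$ asks whether $\Delta(\rho\|\sigma)\ge a$ or $\Delta(\rho\|\sigma)\le b$, given circuits that prepare $n$-qubit states $\rho$ and $\sigma$. Constant parameters are taken to be rational. Our first result concerns the von Neumann relative entropy.

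\begin{theorem}[Von Neumann relative entropy]\label{thm:vn}
For all constants $0<b<a$, $\QSD_{\D}[a,b]$ is $\PSPACE$-complete. For every constant $\delta\in(0,1)$, it remains $\PSPACE$-hard with $a=n^{1-\delta}$, even if $\rho$ is a pure product state and $\sigma\ge4^{-n}I$.
\end{theorem}

By contrast, the Kullback--Leibler divergence of two classical samplers with full support can be estimated within the polynomial hierarchy, by sampling and approximate counting \cite{Sto83}.

Our second result covers every other order.

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix $\alpha\in(0,1)\cup(1,\infty)$, $z\in(0,\infty]$, and $0<b<a$, where $a<\frac1{1-\alpha}$ if $\alpha<1$.
\begin{enumerate}
\item If $\alpha<1$ and $z<\infty$, then $\QSD_{\D_{\alpha,z}}[a,b]$ is $\QSZK$-complete.
\item If $\alpha>1$ or $z=\infty$, then $\QSD_{\D_{\alpha,z}}[a,b]$ is $\PSPACE$-complete.
\item $\QSD_{\widehat\D_\alpha}[a,b]$ is $\PSPACE$-complete.
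\end{enumerate}
The containments hold for all efficiently computable thresholds with $a(n)-b(n)\ge1/\poly(n)$.
\end{theorem}

The case $\alpha=1/2$ contains the four Hellinger distances $\sqrt{1-Q}$ of Bhatia, Gaubert, and Jain \cite{BGJ19}.

\begin{corollary}[Quantum Hellinger distances]\label{cor:hell}
For all constants $0<b<a<1$, the distinguishability problem is $\QSZK$-complete for the Hellinger distance $\sqrt{1-\tr(\sqrt\rho\sqrt\sigma)}$ and the Bures distance. It is $\PSPACE$-complete for the geometric and log-Euclidean Hellinger distances.
\end{corollary}

The Tsallis relative entropy tends to $\D$ as $\alpha\to1$. Our third result locates the change in complexity along the way.

\begin{theorem}[Orders close to $1$]\label{thm:trans}
Let $0<b<a$ be constants, let $\ell(n)\ge2$ be an efficiently computable integer, and let $\alpha=1-1/\ell(n)$.
\begin{enumerate}
\item If $\ell(n)=O(\log n)$, then $\QSD_{\D_{\alpha,1}}[a,b]$ is in $\QSZK$.
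\item If $\ell(n)\ge n^{\Omega(1)}$, then it is $\PSPACE$-complete.
\item It is hard for deterministic space $s(n)$ whenever $s$ is efficiently computable and $\log n\le s(n)=o(\min\{\ell(n),n\})$.
\end{enumerate}
\end{theorem}

Thus item 1 cannot be extended to any $\ell(n)=\omega(\log n)$, unless $\QSZK$ contains a superlogarithmic space class.

\subsection{Techniques}

The low-rank estimators of \cite{BGW25} apply polynomials to block-encodings of $\rho$ and $\sigma$. Resolving eigenvalues of size $t$ in this way costs about $1/t$ queries, which is exponential for general states. We show that a reduction to entropy estimation pays only $\poly(\log(1/t))$. Consider the unitary
\begin{equation}\label{eq:cayley}
U_{\rho,t}=(tI-i\rho)(tI+i\rho)^{-1},
\end{equation}
which spreads the eigenvalues of order $t$ over a constant arc of the unit circle. Theorem~\ref{thm:lift} says that the suitably normalized trace of a circuit with queries to $U_{\rho,t}$ and $U_{\sigma,t}$ is close to a short signed sum of entropies of efficiently preparable states.

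The proof has three ingredients. First, the trace can be read off from determinants of block matrices that are \emph{affine in the purifications} of $\rho$ and $\sigma$. Such a matrix can itself be prepared as a bipartite pure state. Second, hashing both sides of the purifications down to dimension $\poly(n)/t$ barely changes the log-determinant on average. After hashing, the identity blocks no longer swamp the other blocks. Third, the log-determinant of a state is a derivative of its entropy.

For $\PSPACE$-hardness, we let $\sigma$ contain the Laplacian of the configuration graph of a Turing machine. A fixed product state has large overlap with its kernel if the machine accepts, and no overlap otherwise. When $\rho=\proj\phi$, each of our quantities is a function of a power mean of the spectrum of $\sigma$ in the state $\ket\phi$. The hard cases are those where the exponent is at most zero.

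\subsection{Related work}

Watrous \cite{Wat02,Wat09} proved $\QSZK$-completeness for the trace distance when $b<a^2$. Ben-Aroya, Schwartz, and Ta-Shma \cite{BASTS10} proved it for the entropy difference. Reductions to the entropy difference were used to enlarge the range of thresholds in \cite{BDRV19,Liu25}. Hu and Liu \cite{HL26} reached gaps $1/O(\log n)$ for the trace distance by using signed sums of entropies, and we use reductions of the same form. The recent preprint \cite{QP26} treats the trace distance in the full natural regime. Theorem~\ref{thm:schatten} includes the trace distance, and we claim no novelty for that case. A change of complexity near order $1$ for the Tsallis entropy of a single state was found in \cite{LW25}. For sample and query complexity, see \cite{BGW25,BGW26,Wan26}.

Several of our ingredients are known. Turning a matrix product into a determinant goes back to Valiant \cite{Val79} and is akin to linearization in random matrix theory \cite{HT05}. The hashing is CountSketch \cite{CCF02,CW13}. Fefferman and Lin \cite{FL18} derived $\PSPACE$-hardness from exponentially small eigenvalues of configuration graphs, and graph Laplacians were viewed as states in \cite{BGS06}.

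\subsection{Discussion}

We close the introduction with three questions.
\begin{itemize}
\item Our reduction uses the complex conjugates of the input circuits. Can this be avoided when the circuits are black boxes?
\item Which class captures the Tsallis relative entropy when $1/(1-\alpha)$ is superlogarithmic but subpolynomial?
\item Are the measured R\'enyi relative entropies of order $\alpha<1$ in $\QSZK$ for every inverse-polynomial gap? They are defined by an optimization, so Theorem~\ref{thm:schatten} does not apply directly.
\end{itemize}

\section{Preliminaries}

\subsection{Notations and matrix facts}

Logarithms are natural, and $\Ent(\rho)=-\tr(\rho\log\rho)$. We write $s_i(A)$ for the singular values of $A$, $\|A\|$ for its operator norm, and $\|A\|_p=(\tr|A|^p)^{1/p}$ for $p>0$. We set $\Re A=(A+A^\dagger)/2$ and $\kett A=\sum_{x,y}A_{xy}\ket x\ket y$. The reduced state of $\kett A$ on the first register is $AA^\dagger$. Identity tensor factors are often omitted. We use the following standard facts (see \cite{Bha97}).
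\begin{itemize}
\item[(F1)] If $\Re Z\ge\gamma I$ with $\gamma>0$, then $s_i(Z)\ge\gamma$ for all $i$, and $\Re(Z^{-1})\ge0$.
\item[(F2)] $\|AB\|_p\le\|A\|_{p_1}\|B\|_{p_2}$ for positive exponents with $1/p=1/p_1+1/p_2$.
\item[(F3)] $|s_i(A)-s_i(B)|\le\|A-B\|$. Also, the numbers of singular values of $A$ and of $B$ above any level differ by at most $\rank(A-B)$.
\end{itemize}
Since $U_{\rho,t}=2(I+i\rho/t)^{-1}-I$, the resolvent identity gives, for states $\rho$ and $\rho'$,
\begin{equation}\label{eq:lip}
\|U_{\rho,t}-U_{\rho',t}\|_1\le\frac2t\|\rho-\rho'\|_1,
\qquad
\|U_{\rho,t}-I\|_1\le\frac2t .
\end{equation}

\subsection{Closeness testing of quantum states}\label{sec:measures}

Let $\sigma$ be invertible, let $\Pi$ project onto the support of $\rho$, and take $\log\rho$ on that support. Define
\[
Q_{\alpha,\infty}=\tr\Bigl(\Pi\,e^{\Pi(\alpha\log\rho+(1-\alpha)\log\sigma)\Pi}\Bigr),
\qquad
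\widehat Q_\alpha=\tr\Bigl(\sigma\,(\sigma^{-1/2}\rho\sigma^{-1/2})^\alpha\Bigr).
\]
The relative entropies $\D_{\alpha,\infty}$ and $\widehat\D_\alpha$ are again $(1-Q)/(1-\alpha)$.

Input circuits use the gates $H$, $T$, and CNOT, which implement the Toffoli gate exactly. A circuit prepares a state by acting on $\ket{0\cdots0}$ and discarding its non-output qubits.

\begin{definition}[Distinguishability problem]
An instance of $\QSD_\Delta[a,b]$ is a pair of circuits preparing $n$-qubit states $\rho$ and $\sigma$. The task is to decide whether:
\begin{itemize}
\item \textup{(Yes)} $\Delta(\rho\|\sigma)\ge a(n)$, or
\item \textup{(No)} $\Delta(\rho\|\sigma)\le b(n)$.
\end{itemize}
If $\Delta$ involves $\log\sigma$ or a negative power of $\sigma$, then $\sigma$ is promised to be invertible.
\end{definition}

All reductions are deterministic polynomial-time many-one reductions. We need two known results.

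\begin{lemma}[\cite{Wat02,Wat09}]\label{lem:watrous}
For every problem in $\QSZK$, an instance $x$ can be mapped in polynomial time to circuits for states $\rho,\sigma$ such that $\frac12\|\rho-\sigma\|_1$ is at least $1-2^{-|x|}$ on yes-instances and at most $2^{-|x|}$ on no-instances.
\end{lemma}

\begin{lemma}[\cite{BASTS10}]\label{lem:qed}
Given circuits for states $\xi_+$ and $\xi_-$, deciding whether $\Ent(\xi_+)-\Ent(\xi_-)$ is at least $1$ or at most $-1$ is in $\QSZK$.
\end{lemma}

\subsection{Entropic functions}

\begin{definition}
A real function $F(x)$ is \emph{entropic} if, given $x$ and $\eps\in(0,1)$, one can output in time $\poly(|x|,1/\eps)$ circuits for states $\xi_j$ and rational numbers $c_j$ with $\sum_{j\ge0}|c_j|\le\poly(|x|,1/\eps)$ such that
\[
\Bigl|F(x)-c_0-\sum_{j\ge1}c_j\Ent(\xi_j)\Bigr|\le\eps .
\]
\end{definition}

Entropic functions are closed under efficiently computable linear combinations with polynomially many, polynomially bounded coefficients. We call a number or matrix \emph{explicit} if its entries can be computed to any number of bits in polynomial time. The circuits for $\xi_j$ may use explicit unitaries of polynomial dimension, and the $c_j$ may be explicit reals. Indeed, compiling these with exponentially small error changes the sum negligibly, by the Solovay--Kitaev theorem and Fannes' inequality.

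\begin{lemma}\label{lem:entropic}
If $F$ is entropic and $a,b$ are efficiently computable and polynomially bounded with $a-b\ge1/\poly(|x|)$, then deciding whether $F(x)\ge a$ or $F(x)\le b$ is in $\QSZK$.
\end{lemma}

\begin{proof}
Take $\eps=(a-b)/4$, and write $c_0-(a+b)/2$ as a multiple of $\Ent(I/2)$. This gives a sum $\sum_jc_j\Ent(\xi_j)$ that is at least $\eps$ on yes-instances and at most $-\eps$ on no-instances. Let $n'$ be the total number of qubits of the $\xi_j$. Multiply the coefficients by $(n'+1)/\eps$ and round them to integers $m_j$. Rounding changes the sum by at most $n'$. Now apply Lemma~\ref{lem:qed} to $\xi_\pm=\bigotimes_{j:\,\pm m_j>0}\xi_j^{\otimes|m_j|}$.
\end{proof}

\subsection{Polynomial approximation}

\begin{lemma}\label{lem:approx}
Fix $c\in(0,1]$. Let $f\colon[0,\infty)\to\mathbb R$ be efficiently computable and constant on $[L,\infty)$, with $f(0)=0$ and $|f(x)-f(y)|\le L'|x-y|^c$. In time $\poly(L,L',1/\delta)$, one can compute a Laurent polynomial $\tilde f$ with rational coefficients and $\tilde f(1)=0$ such that, for every state $\rho$ and every $t>0$,
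\[
\|\tilde f(U_{\rho,t})-f(\rho/t)\|\le\delta,
\qquad
\|\tilde f(U_{\rho,t})\|_1\le\poly(L,L',1/\delta)/t .
\]
Its degree and coefficients are bounded by $\poly(L,L',1/\delta)$.
\end{lemma}

\begin{proof}
An eigenvalue $x$ of $\rho/t$ corresponds to the eigenvalue $e^{-i\theta}$ of $U_{\rho,t}$, where $x=\tan(\theta/2)$. The even periodic function $\theta\mapsto f(|\tan(\theta/2)|)$ is $c$-H\"older with constant $\poly(L,L')$. So a Fej\'er mean of polynomial degree approximates it within $\delta/2$, also when its coefficients are computed by fine enough Riemann sums. Subtract the value at $\theta=0$. Then $\tilde f(U)=\sum_jc_j(U^j-I)$, and $\|U_{\rho,t}^j-I\|_1\le2|j|/t$ by \eqref{eq:lip}.
\end{proof}

\section{Upper Bounds}

The main result of this section applies to much more than relative entropies.

\begin{theorem}[Homogeneous trace functionals]\label{thm:schatten}
Fix $p>0$. Let $Y(\rho,\sigma)$ be a fixed rational linear combination of words $\tau_1^{a_1}\cdots\tau_r^{a_r}$, where $\tau_i\in\{\rho,\sigma\}$, the $a_i>0$ are rational, and $a_1+\dots+a_r=1/p$. Then $\tr|Y(\rho,\sigma)|^p$ is an entropic function of the circuits for $\rho$ and $\sigma$.
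\end{theorem}

For $\alpha<1$ and $z<\infty$, the choice $Y=\rho^{\alpha/(2z)}\sigma^{(1-\alpha)/(2z)}$ and $p=2z$ gives $Q_{\alpha,z}$. The choice $Y=(\rho^{1/p}+\sigma^{1/p})/2$ gives the power-mean divergences of \cite{BGW26}, and $Y=\rho-\sigma$ gives the trace distance.

We first treat determinants, then query circuits, and then prove Theorem~\ref{thm:schatten}.

\subsection{From determinants to entropies}

Let $\kett{A_\rho}$ and $\kett{A_\sigma}$ be the pure states that the input circuits produce, padded to the same size. Then $A_\rho A_\rho^\dagger=\rho$ and $A_\sigma A_\sigma^\dagger=\sigma$. Let $Z_1,Z_2$ be explicit $k\times k$ matrices with
\begin{equation}\label{eq:Z}
\Re Z_1\ge\gamma I,\quad \Re Z_2\ge\gamma I,\quad \|Z_1\|,\|Z_2\|\le1/\gamma,\qquad 0<\gamma\le1 .
\end{equation}
For $d_1\times d_2$ matrices $X_1,\dots,X_k$, put $X=\sum_j\proj j\otimes X_j$ and
\[
W(X)=\begin{pmatrix}Z_1\otimes I_{d_1}&X\\-X^\dagger&Z_2\otimes I_{d_2}\end{pmatrix},
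\qquad
\Lambda(X)=\log\left|\frac{\det W(X)}{\det W(0)}\right|.
\]
Note that $\Re W(X)\ge\gamma I$ for every $X$. Taking Schur complements gives
\begin{align}
\Lambda(X)&=\log|\det(Z_1+XZ_2^{-1}X^\dagger)|-d_1\log|\det Z_1|\label{eq:schur1}\\
&=\log|\det(Z_2+X^\dagger Z_1^{-1}X)|-d_2\log|\det Z_2|.\label{eq:schur2}
\end{align}

\begin{lemma}\label{lem:det}
Let $t\in(0,1]$ be rational, and let each $X_j$ be one of $0$, $A_\rho/\sqrt t$, and $A_\sigma/\sqrt t$. Then $t\Lambda(X)$ is entropic, where $k$ and $\lceil1/\gamma\rceil$ are given in unary and $t$ is given in binary.
\end{lemma}

We first describe the hashing. Let $K=2^\kappa$. A \emph{seed} for an $m$-qubit register is a uniformly random triple $\omega=(h,\chi,y)$. Here $h\colon\mathbb F_2^m\to\mathbb F_2^\kappa$ is linear, $\chi\colon\mathbb F_2^m\to\mathbb F_2$ is a polynomial of degree at most $2$, and $y\in\mathbb F_2^m$. Define the real matrix
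\[
C_\omega=\sum_x(-1)^{\chi(x)+x\cdot y}\ket{h(x)}\bra x .
\]

\begin{proposition}\label{prop:hash}
Let $\omega,\omega'$ be independent seeds for the row and column registers of the $X_j$. Then
\[
\bigl|\E\,\Lambda(C_\omega XC_{\omega'}^\dagger)-\Lambda(X)\bigr|\le\frac{4\|X\|_2^4}{\gamma^4K}.
\]
\end{proposition}

\begin{proof}
Let $P=C_{\omega'}^\dagger C_{\omega'}\ge0$. Its diagonal entries are $1$. For $x\ne x'$, its $(x,x')$ entry is a product of two signs if $h(x)=h(x')$, which has probability $1/K$, and is $0$ otherwise. The signs are uniform, $4$-wise independent, and independent of $h$. Hence $\E P=I$, and the entries above the diagonal are uncorrelated. So every linear map $\mathcal L$ from matrices to matrices satisfies
\begin{equation}\label{eq:var}
\E\|\mathcal L(P-I)\|_2^2\le\frac2K\sum_{x,x'}\|\mathcal L(\ket x\bra{x'})\|_2^2 .
\end{equation}

Take $\mathcal L(P)=X(Z_2^{-1}\otimes P)X^\dagger$, and put $v_x=\|X(I\otimes\ket x)\|_2$. Then $\sum_xv_x^2=\|X\|_2^2$ and $\|\mathcal L(\ket x\bra{x'})\|_2\le v_xv_{x'}/\gamma$. Therefore $R=\mathcal L(P-I)$ satisfies
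\[
\E R=0,\qquad \E\|R\|_2^2\le\frac{2\|X\|_2^4}{\gamma^2K}.
\]
For $s\in[0,1]$, let $N_s=Z_1+\mathcal L((1-s)I+sP)$ and $g(s)=\log|\det N_s|$. By (F1), $\Re N_s\ge\gamma I$, so $\|N_s^{-1}\|\le1/\gamma$. It follows that
\[
\E g'(0)=\Re\tr(N_0^{-1}\,\E R)=0,
\qquad
|g''(s)|=\bigl|\Re\tr\bigl((N_s^{-1}R)^2\bigr)\bigr|\le\|R\|_2^2/\gamma^2 .
\]
Put $X'=XC_{\omega'}^\dagger$. By \eqref{eq:schur1}, $\Lambda(X')-\Lambda(X)=g(1)-g(0)$. Taylor's theorem now gives
\[
|\E\Lambda(X')-\Lambda(X)|\le\frac{\|X\|_2^4}{\gamma^4K}.
\]
For fixed $X'$, the same argument with \eqref{eq:schur2} gives $|\E_\omega\Lambda(C_\omega X')-\Lambda(X')|\le\|X'\|_2^4/(\gamma^4K)$. Finally, applying \eqref{eq:var} to the scalar map $P\mapsto\tr(X(I\otimes P)X^\dagger)$ gives $\E\|X'\|_2^4\le(1+2/K)\|X\|_2^4\le3\|X\|_2^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
\textbf{Step 1: Hash the purifications.}
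Let $K$ be the least power of two with $tK\ge8k^2/(\gamma^4\eps)$. Although $K$ may be exponentially large, $tK$ and $\log K$ are polynomially bounded. Let $\Omega$ be the number of seed pairs, and write
\[
\widehat A=\bigoplus_{\omega,\omega'}C_\omega AC_{\omega'}^\dagger .
\]
Let $\widehat X$ have blocks $\widehat X_j$. Since $\Lambda$ is additive over direct sums and $\|X\|_2^2\le k/t$, Proposition~\ref{prop:hash} gives
\begin{equation}\label{eq:step1}
\bigl|t\Lambda(\widehat X)/\Omega-t\Lambda(X)\bigr|\le\eps/2 .
\end{equation}

\textbf{Step 2: Prepare $W(\widehat X)$ as a state.}
Let $A\in\{A_\rho,A_\sigma\}$. Prepare $\kett A$, together with a uniform superposition of pairs $(h,\chi)$ for each of its two registers. On each register, say of $m$ qubits, apply the efficient isometry
\[
\ket x\mapsto(-1)^{\chi(x)}\ket{h(x)}\otimes H^{\otimes m}\ket x=2^{-m/2}\sum_yC_{(h,\chi,y)}\ket x\otimes\ket y .
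\]
Then copy both seeds with CNOT gates, so that each side holds $(\omega,\omega')$. The result is exactly $\kett{\widehat A}/\sqrt\Omega$, with all work qubits returned to zero. Conjugating every gate and swapping the two sides prepares $\kett{\widehat A^\dagger}/\sqrt\Omega$.

The matrix $\widehat W=W(\widehat X)$ has order $N=2kK\Omega$. It is a $2k\times2k$ array of explicit multiples of $I_{K\Omega}$, $\widehat A_\rho$, $\widehat A_\sigma$, and their adjoints. Its squared norm is the explicit number
\[
\nu=\|\widehat W\|_2^2=\Omega\bigl(K\|Z_1\|_2^2+K\|Z_2\|_2^2+2\|X\|_2^2\bigr)\le2N/\gamma^2 .
\]
To prepare $\kett{\widehat W}/\sqrt\nu$, first prepare the two block indices with the appropriate amplitudes. Then, controlled on these indices, prepare the normalized block. Discarding the second side leaves
\[
\xi=\widehat W\widehat W^\dagger/\nu\ge\frac{\gamma^4}{2N}I,
\]
where the inequality follows from (F1). By the definition of $\Lambda$,
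\begin{equation}\label{eq:step2}
\frac t\Omega\Lambda(\widehat X)=tK\Bigl(\frac kN\tr\log\xi+k\log\nu-\log|\det(Z_1Z_2)|\Bigr).
\end{equation}

\textbf{Step 3: Differentiate the entropy.}
The state $\xi_\eta=(1-\eta)\xi+\eta I/N$ is also efficiently preparable. For $0\le\eta\le1/2$,
\begin{gather*}
\frac{d}{d\eta}\Ent(\xi_\eta)\Big|_{\eta=0}=-\frac1N\tr\log\xi-\Ent(\xi),\\
\Bigl|\frac{d^2}{d\eta^2}\Ent(\xi_\eta)\Bigr|=\tr\bigl((I/N-\xi)^2\xi_\eta^{-1}\bigr)\le2\Bigl(\frac{\tr\xi^{-1}}{N^2}-1\Bigr)\le\frac4{\gamma^4}.
\end{gather*}
Hence
\[
\Bigl|\frac1N\tr\log\xi+\Ent(\xi)+\frac{\Ent(\xi_\eta)-\Ent(\xi)}{\eta}\Bigr|\le\frac{2\eta}{\gamma^4}.
\]
Take $\eta=\eps\gamma^4/(4ktK)$ and substitute into \eqref{eq:step2}. Together with \eqref{eq:step1}, this expresses $t\Lambda(X)$ within $\eps$ as an affine combination of $\Ent(\xi)$ and $\Ent(\xi_\eta)$. All coefficients are polynomially bounded.
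\end{proof}

\subsection{From query circuits to determinants}

Let $U,V$ be unitaries on the $n$-qubit space $\mathcal H$. A \emph{query circuit} of width $k$ with $q\ge1$ queries is a product
\[
\mathcal A(U,V)=G_qO_qG_{q-1}\cdots G_1O_1G_0
\]
on $\C^k\otimes\mathcal H$. Each $G_l$ is an explicit unitary on $\C^k$ alone. Each $O_l$ has the form $\sum_j\proj j\otimes O_{l,j}$ with $O_{l,j}\in\{I,U^{\pm1},V^{\pm1}\}$. The circuit \emph{block-encodes} the operator $M(U,V)=\bra0\mathcal A(U,V)\ket0$ on $\mathcal H$.

\begin{theorem}[Query circuits at any scale]\label{thm:lift}
The quantity
\[
t\,\Re\tr\bigl(M(U_{\rho,t},U_{\sigma,t})-M(I,I)\bigr)
\]
is an entropic function of the circuits for $\rho$ and $\sigma$, the query circuit (with $k,q$ in unary), and the rational number $t\in(0,1]$ in binary.
\end{theorem}

\begin{proof}
Write $M=M(U_{\rho,t},U_{\sigma,t})$ and $M_0=M(I,I)$.

\textbf{Step 1: Replace the trace by a determinant.}
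Let $s=1-1/(2q)$, let $\eta\in(0,1/2]$, and put $\lambda=\eta s^q\in[\eta/2,\eta]$. By \eqref{eq:lip}, $\|M-M_0\|_1\le2qk/t$. Both operators are contractions, so $|\tr(M^j-M_0^j)|\le2jqk/t$. Expanding the logarithm gives
\begin{equation}\label{eq:trdet}
\left|t\,\Re\tr(M-M_0)+\frac t\lambda\log\left|\frac{\det(I-\lambda M)}{\det(I-\lambda M_0)}\right|\right|\le\frac{2qk\lambda}{1-\lambda}\le4qk\eta .
\end{equation}
We take $\eta=\eps/(8qk)$. It remains to show that $t$ times the logarithm is entropic.

\textbf{Step 2: Add a clock.}
Put $G'_l=G_l$ for $1\le l<q$, and $G'_q=\eta G_0\proj0G_q$. With clock indices modulo $q$, define
\[
G=s\sum_{l=1}^q\ket{l+1}\bra l\otimes G'_l,
\qquad
O=\sum_{l=1}^q\proj l\otimes O_l .
\]
The matrix $GO$ is block cyclic. Using also $\det(I-AB)=\det(I-BA)$, we get
\[
\det(I-GO)=\det(I-s^qG'_qO_q\cdots G'_1O_1)=\det(I-\lambda M).
\]
For each pair $(l,j)$, let $X_{l,j}$ be $0$, $A_\rho/\sqrt t$, or $A_\sigma/\sqrt t$, according as $O_{l,j}$ is $I$, $U^{\pm1}$, or $V^{\pm1}$. Let $J$ be the diagonal matrix of order $qk$ with entry $-1$ for inverse queries and $+1$ otherwise. With the Hermitian matrix $\Phi=XJX^\dagger$, we have $O=(I-i\Phi)(I+i\Phi)^{-1}$. Therefore
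\[
I-GO=(I+G)(Z+i\Phi)(I+i\Phi)^{-1},
\qquad
Z=(I+G)^{-1}(I-G).
\]
The same identities with $\Phi=0$ apply to $M_0$. So the logarithm in \eqref{eq:trdet} equals $\Psi(Z)-\Psi(I)$, where
\[
\Psi(Z')=\log\left|\frac{\det(Z'\otimes I+i\Phi)}{\det(Z'\otimes I)}\right|.
\]

\textbf{Step 3: Apply Lemma~\ref{lem:det}.}
Since $\|G\|\le s$, we have $\|Z\|\le\frac{1+s}{1-s}\le4q$ and
\[
\Re Z=(I+G)^{-1}(I-GG^\dagger)(I+G^\dagger)^{-1}\ge\frac{1-s^2}{(1+s)^2}I\ge\frac1{4q}I .
\]
Let $Z'\in\{Z,I\}$ and $\theta=1/(32q^2)$. Define
\[
E=e^{-i\theta J/2},\qquad Z_1=EZ'E,\qquad Z_2=\sin\theta\,I-i\cos\theta\,J .
\]
Then $\|Z_1-Z'\|\le4q\theta=1/(8q)$, so \eqref{eq:Z} holds with $\gamma=\theta/2$. Moreover, $Z_2^{-1}=iJE^2$. Since $E$ and $J$ are diagonal and $X$ is block diagonal,
\[
Z_1+XZ_2^{-1}X^\dagger=E(Z'+i\Phi)E .
\]
By \eqref{eq:schur1}, $\Lambda(X)=\Psi(Z')$. Thus $t\Psi(Z)$ and $t\Psi(I)$ are entropic by Lemma~\ref{lem:det}.
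\end{proof}

\subsection{Homogeneous trace functionals}

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
By (F2), each word has $p$-norm at most $1$. After rescaling $Y$ by a constant, we may assume that $\|Y(\rho,\sigma)\|_p\le1$ for all states. Implied constants below depend only on $Y$.

\textbf{Step 1: Separate the scales.}
Let $\varphi(x)=\min\{1,\max\{0,x-1\}\}$, and define
\[
\mathcal N(A)=\sum_i\varphi(s_i(A))=\int_1^2\#\{i:s_i(A)>u\}\,du .
\]
Put $Y_t=Y(\rho/t,\sigma/t)=t^{-1/p}Y(\rho,\sigma)$. Exchanging the integrals gives
\[
\int_0^1\mathcal N(Y_t)\,dt=\tr|Y(\rho,\sigma)|^p\cdot\int_1^2u^{-p}\,du\le1 .
\]
The integrand is nonincreasing in $t$ and at most $2^n$. Let $t_j=(1-\delta)^j$, and stop at the first $j$ with $t_j\le\delta2^{-n}$. By monotonicity, $\delta\sum_jt_j\mathcal N(Y_{t_j})$ is within $2\delta$ of the integral. This sum has $\poly(n,1/\delta)$ terms. It therefore suffices to show that $t\mathcal N(Y_t)$ is entropic, with $t$ in binary. We approximate it within $O(\eps)$ for small $\eps$.

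\textbf{Step 2: Truncate large eigenvalues.}
Let $L=1/\eps$. Obtain $Y'$ from $Y_t$ by replacing each power $x^a$ with $\min\{x,L\}^a$. Each of $\rho/t$ and $\sigma/t$ has at most $\eps/t$ eigenvalues above $L$. Hence $\rank(Y_t-Y')=O(\eps/t)$. By (F3) and $\tr|Y_t|^p\le1/t$,
\[
t\,|\mathcal N(Y_t)-\mathcal N(Y')|=O(\eps),
\qquad
\#\{i:s_i(Y')>1/2\}=O(1/t).
\]

\textbf{Step 3: Replace the powers by polynomials.}
Apply Lemma~\ref{lem:approx} to every truncated power, with error $\eps/\poly(L)$. This gives a polynomial $Y''$ in $U_{\rho,t}^{\pm1}$ and $U_{\sigma,t}^{\pm1}$ with
\[
\|Y'-Y''\|\le\eps\le1/2,
\qquad
\|Y''\|_1\le\poly(1/\eps)/t .
\]
This polynomial vanishes when both unitaries are replaced by $I$. Indices with $s_i(Y')\le1/2$ contribute to neither $\mathcal N(Y')$ nor $\mathcal N(Y'')$. So (F3) gives $t\,|\mathcal N(Y')-\mathcal N(Y'')|=O(\eps)$.

The polynomial $Y''$ is a combination of $\poly(1/\eps)$ words, each of length $\poly(1/\eps)$. The usual linear combination of unitaries \cite{GSLW19} is thus a query circuit $\mathcal B$ of polynomial width and length. It block-encodes $Y''/B$ for some $1\le B\le\poly(1/\eps)$.

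\textbf{Step 4: Transform the singular values.}
The even function $\varphi(B|x|)/x^2$ vanishes near $0$ and is $O(B^3)$-Lipschitz on $[-1,1]$. Approximate it within $\delta'$ by an even polynomial of degree $\poly(B/\delta')$, using a Fej\'er mean in $\arccos x$. Multiplying by $x^2$ gives an even polynomial $\pi$ with
\[
|\pi(x)-\varphi(B|x|)|\le\delta'x^2\qquad\text{on }[-1,1].
\]
For a suitable $\delta'=1/\poly(1/\eps)$, it follows that
\[
t\,\bigl|\tr\pi(|Y''|/B)-\mathcal N(Y'')\bigr|\le t\delta'\|Y''\|_1\le\eps .
\]
Expand $\pi=\sum_jb_jT_{2j}$ in Chebyshev polynomials. Since $|\pi|\le2$, we have $|b_j|\le4$. Let $\mathcal R=2\proj0-I$. The operator $\mathcal R\mathcal B^\dagger\mathcal R\mathcal B$ is a product of two reflections, and its $j$-th power is a query circuit that block-encodes $M_j=T_{2j}(|Y''|/B)$ \cite{GSLW19}. Since $\pi(0)=0$,
\[
t\tr\pi(|Y''|/B)=\sum_jb_j\,t\,\Re\tr\bigl(M_j(U_{\rho,t},U_{\sigma,t})-M_j(I,I)\bigr).
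\]
This is entropic by Theorem~\ref{thm:lift}.
\end{proof}

The scales, coefficients, and query circuits in this proof depend only on $Y$, $n$, and the target error. By \eqref{eq:lip}, each term $t\tr M_j(U_{\rho,t},U_{\sigma,t})$ is Lipschitz in trace norm with a polynomial constant. This gives the following continuity bound.

\begin{corollary}\label{cor:cont}
Let $F=\tr|Y|^p$ be as in Theorem~\ref{thm:schatten}. For all $n$-qubit states and all $\eps\in(0,1)$,
\[
|F(\rho,\sigma)-F(\rho',\sigma')|\le\eps+\poly(n/\eps)\bigl(\|\rho-\rho'\|_1+\|\sigma-\sigma'\|_1\bigr).
\]
\end{corollary}

\subsection{Tsallis relative entropy of order close to \texorpdfstring{$1$}{1}}

\begin{lemma}\label{lem:near}
Let $0<b<a$ be constants, and let $\alpha=1-1/\ell$ with $2\le\ell=O(\log n)$. Then $\QSD_{\D_{\alpha,1}}[a,b]$ is in $\QSZK$.
\end{lemma}

\begin{proof}
Let $f\ge0$ be a tent function supported on $[1,2]$, scaled so that $\int_0^1f(1/t)t^{-1/\ell}\,dt=1$. For $\lambda,\mu\in[0,1]$,
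\[
\int_0^1f(\lambda/t)(\mu/t)^{1/\ell}\,dt=\lambda^\alpha\mu^{1-\alpha}.
\]
Fix a constant $c\in(0,1/4]$ with $4cb\le(a-b)/3$, and put $\tau=c^\ell\ge1/\poly(n)$. Choose $2\le L=O(\ell^2)$ with $\ell\sqrt{2/L}\le(a-b)/3$. Define
\[
g(x)=\min\{x,L\}^{1/\ell}\min\{1,x/\tau\},\quad
F(t)=t\tr\bigl(f(\rho/t)g(\sigma/t)\bigr),\quad
\widetilde Q=\int_0^1F(t)\frac{dt}t .
\]

Let $\lambda_i$ and $\mu_j$ be the eigenvalues of $\rho$ and $\sigma$, and let $w_{ij}$ be the squared overlaps of the eigenvectors. Then $Q=Q_{\alpha,1}$ satisfies
\[
Q=\sum_{i,j}w_{ij}\lambda_i^\alpha\mu_j^{1-\alpha},
\qquad
1-Q=\sum_{i,j}w_{ij}\bigl[\alpha\lambda_i+(1-\alpha)\mu_j-\lambda_i^\alpha\mu_j^{1-\alpha}\bigr],
\]
and every bracket is nonnegative. Passing from $Q$ to $\widetilde Q$ can only decrease each term of the first sum. Terms with $\tau\lambda_i\le\mu_j\le L\lambda_i/2$ are unchanged. If $\mu_j<\tau\lambda_i$, then $\lambda_i^\alpha\mu_j^{1-\alpha}\le c\lambda_i$, while the bracket is at least $\lambda_i/4$. If $\mu_j>L\lambda_i/2$, then $\lambda_i^\alpha\mu_j^{1-\alpha}\le\mu_j\sqrt{2/L}$. Hence
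\[
0\le Q-\widetilde Q\le4c(1-Q)+\sqrt{2/L}.
\]
So $\ell(1-\widetilde Q)$ is at least $a$ on yes-instances and at most $b+2(a-b)/3$ on no-instances. By Lemma~\ref{lem:entropic}, it suffices to show that $\widetilde Q$ is entropic.

The function $g$ is $(2/\tau)$-Lipschitz. The value $F(t)$ is an average, with weights $w_{ij}\lambda_i$, of the functions $(t/\lambda_i)f(\lambda_i/t)g(\mu_j/t)$. It is therefore $\poly(n)$-Lipschitz in $\log t$. The range $t<\eps2^{-n}/L$ contributes $O(\eps)$ to $\widetilde Q$. Thus a Riemann sum of polynomial length reduces the claim to $F(t)$.

Apply Lemma~\ref{lem:approx} first to $g$, with error $\eps$. This changes $F(t)$ by $O(\eps)$, because $\|f(\rho/t)\|_1=O(1/t)$. Now $\|\tilde g(U_{\sigma,t})\|_1\le\poly(n/\eps)/t$, so we can also replace $f$, with a smaller inverse-polynomial error. Since $\tilde f(1)=0$, the result is a combination of the terms $t\,\Re\tr(U_{\rho,t}^jU_{\sigma,t}^{j'}-I)$. These are entropic by Theorem~\ref{thm:lift}.
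\end{proof}

\subsection{Containment in \texorpdfstring{$\PSPACE$}{PSPACE}}

The next lemma follows the standard method that \cite{Wat02} used for the trace distance.

\begin{lemma}\label{lem:pspace}
For invertible $\sigma$, the quantities $\D$, $\D_{\alpha,z}$, and $\widehat\D_\alpha$ can be compared with given thresholds, to polynomially many bits of precision, in polynomial space. The same holds for $\D_{\alpha,1}$ with $\alpha=1-1/\ell(n)$.
\end{lemma}

\begin{proof}
Let $d=2^{|x|}$, where $x$ is the input. The entries of $\rho$ and $\sigma$ lie in $\mathbb Q(e^{i\pi/4})$, have polynomial bit length, and can be computed exactly in polynomial space. By \cite{Bor77}, it suffices to continue with uniform Boolean circuits of size $\poly(d)$ and depth $\poly(\log d)$.

Let $A$ be a Hermitian matrix of order at most $d$ over this field, with entries of $\poly(d)$ bits. Such circuits compute characteristic polynomials \cite{Csa76} and approximate polynomial roots \cite{Nef94}. Applied to a rational approximation of $A$, they give its eigenvalues to any $\poly(d)$ bits. Distinct eigenvalues are at least $2^{-\poly(d)}$ apart, and nonzero eigenvalues are at least that far from zero. This follows from root separation \cite{Mah64}, applied to the product of the Galois conjugates of the characteristic polynomial. Lagrange interpolation therefore gives the spectral projectors of $A$ to $\poly(d)$ bits. From these we obtain powers and logarithms on the support when $A\ge0$, and $e^A$ when $\|A\|\le\poly(d)$.

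Each quantity in the statement is built from such functions of $\rho$ and $\sigma$, a bounded number of sums and products, and at most one further positive power or exponential. We apply this last operation to a rational approximation of its argument, positive semidefinite in the case of a power. This suffices because both operations are H\"older continuous with constant $2^{\poly(d)}$ on the relevant range.
\end{proof}

\section{Computational Hardness}

\subsection{\texorpdfstring{$\QSZK$}{QSZK}-hardness}

\begin{lemma}\label{lem:qszkhard}
For constants $\alpha\in(0,1)$, $0<z<\infty$, and $0<b<a<\frac1{1-\alpha}$, the problem $\QSD_{\D_{\alpha,z}}[a,b]$ is $\QSZK$-hard.
\end{lemma}

\begin{proof}
Take $\rho,\sigma$ from Lemma~\ref{lem:watrous}. On a no-instance, the pair is exponentially close to $(\rho,\rho)$, for which $Q_{\alpha,z}=1$. On a yes-instance, some projector $P$ satisfies $\tr(P\rho)\ge1-2^{-|x|}$ and $\tr(P\sigma)\le2^{-|x|}$. By gentle measurement, the pair is within $O(2^{-|x|/2})$ of a pair with orthogonal supports, for which $Q_{\alpha,z}=0$. Since $n\le\poly(|x|)$, Corollary~\ref{cor:cont} with $\eps=1/|x|$ shows that $\D_{\alpha,z}$ is $o(1)$ on no-instances and $\frac1{1-\alpha}-o(1)$ on yes-instances.
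\end{proof}

\subsection{\texorpdfstring{$\PSPACE$}{PSPACE}-hardness}

We first encode a space-bounded computation in the kernel of a state.

\begin{lemma}\label{lem:graph}
Fix a deterministic Turing machine that always halts and uses space $s(|x|)\ge\log|x|$, where $s$ is efficiently computable and polynomially bounded. Given $x$, one can construct in polynomial time a circuit for a state $\Gamma$ on $m=O(s(|x|))$ qubits such that $\ket u=\ket1\ket+^{\otimes(m-1)}$ has the following properties.
\begin{itemize}
\item If $x$ is accepted, then $\ket u$ has weight at least $1/2$ on $\ker\Gamma$.
\item If $x$ is rejected, then $\ket u$ lies in the span of the eigenvectors of $\Gamma$ with eigenvalue at least $2^{-3m-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a graph on $\{0,1\}^m$. Strings that begin with $0$ encode configurations on input $x$. Invalid encodings and non-halting configurations that step to themselves count as rejecting. Every other non-halting configuration $v$ has a successor $v^+\neq v$. Every string that begins with $1$ is non-halting, and its successor is the initial configuration. Fix a rejecting string $r$, and set
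\[
\ket{e_v}=\begin{cases}
(\ket v-\ket{v^+})/\sqrt2,&v\text{ non-halting},\\
\ket v,&v\text{ rejecting},\\
\ket r,&v\text{ accepting},
\end{cases}
\qquad
\Gamma=2^{-m}\sum_v\proj{e_v}.
\]
To prepare $\Gamma$ exactly, keep a uniform $v$ in the discarded register. Compute the pair $(v_0,v_1)$, equal to $(v,v^+)$, $(v,v)$, or $(r,r)$ in the three cases. Put a control qubit $c$ in the state $\ket-$, write $v_c$ to the output, and flip $c$ if the output differs from $v_0$. Conditioned on $v$, the output is $\ket{e_v}$.

Let $S_{\rm acc}$ and $S_{\rm rej}$ be the sets of strings whose paths end in acceptance and rejection, respectively. The uniform superposition over $S_{\rm acc}$ is orthogonal to every $\ket{e_v}$. If $x$ is accepted, then $S_{\rm acc}$ contains all strings that begin with $1$. This superposition then has squared overlap $2^{m-1}/|S_{\rm acc}|\ge1/2$ with $\ket u$.

Let $P$ project onto the span of $S_{\rm rej}$. Each $\ket{e_v}$ is supported either inside or outside $S_{\rm rej}$, so $P$ commutes with $\Gamma$. For $v\in S_{\rm rej}$, telescoping along its path writes $\ket v$ as a combination of at most $2^m$ vectors $\ket{e_{v'}}$, with distinct $v'$ and coefficients at most $\sqrt2$. By Cauchy--Schwarz, $\proj v\le2^{2m+1}\Gamma$. Summing over $v$ gives $P\le2^{3m+1}\Gamma$. If $x$ is rejected, then $P\ket u=\ket u$.
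\end{proof}

For a pure state $\rho=\proj\phi$ and invertible $\sigma$, let $\lambda$ be the random eigenvalue obtained by measuring the observable $\sigma$ on $\ket\phi$. Define
\[
R_0=\E\log(1/\lambda),
\qquad
R_\beta=\frac1\beta\log\E\lambda^{-\beta}\quad(\beta\neq0).
\]
Direct substitution in the definitions gives
\begin{equation}\label{eq:pure}
\D=R_0,
\qquad
Q_{\alpha,z}=e^{(\alpha-1)R_{(\alpha-1)/z}}\quad(0<z\le\infty),
\qquad
\widehat Q_\alpha=e^{(\alpha-1)R_1}.
\end{equation}

\begin{lemma}\label{lem:hard}
Fix constants $\beta\ge0$ and $b\in(0,1]$, and a machine as in Lemma~\ref{lem:graph}. Given $x$ and a sufficiently large $n>m$, one can construct in time $\poly(|x|,n)$ circuits for an $n$-qubit product state $\ket\phi$ and a state $\sigma\ge4^{-n}I$ with the following properties.
\begin{itemize}
\item If $x$ is rejected, then $R_\beta\le b$.
\item If $x$ is accepted, then $\Pr[\lambda=4^{-n}]\ge w/4$, where $w=\Theta(1/m)$ if $\beta=0$ and $w=2^{-O(m)}$ if $\beta>0$.
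\end{itemize}
\end{lemma}

\begin{proof}
Let $\theta\le1/4$ be a small constant power of $1/2$, and assume $m\ge2$ and $2^{-n}\le\theta$. For the value of $w$ chosen below, the Solovay--Kitaev theorem gives a one-qubit circuit whose output $c_0\ket0+c_1\ket1$ satisfies $w/2\le|c_1|^2\le w$. Define
\begin{align*}
\ket\phi&=(c_0\ket0+c_1\ket1)\otimes\ket u\otimes\ket0^{\otimes(n-m-1)},\\
\sigma_0&=\bigl((1-\theta)\proj0\otimes\proj u+\theta\proj1\otimes\Gamma\bigr)\otimes\proj0^{\otimes(n-m-1)},\\
\sigma&=(1-2^{-n})\sigma_0+4^{-n}I .
\end{align*}
All mixing probabilities are dyadic, so $\sigma$ can be prepared exactly.

If $x$ is accepted, then $\ket\phi$ has weight at least $|c_1|^2/2\ge w/4$ on $\ker\sigma_0$, where $\lambda=4^{-n}$.

Suppose that $x$ is rejected. The component of $\ket\phi$ with first qubit $0$ is an eigenvector of $\sigma$ with eigenvalue at least $1-2\theta$. The other component has weight at most $w$. By Lemma~\ref{lem:graph}, it is supported on eigenvalues at least $\theta2^{-3m-2}\ge\theta16^{-m}$.

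\textbf{Case 1: $\beta=0$.}
We have $R_0\le4\theta+w\log(16^m/\theta)$. Take $\theta\le b/8$ and $w=b/(2\log(16^m/\theta))$.

\textbf{Case 2: $\beta>0$.}
Take $w=\theta(\theta16^{-m})^\beta$. Then $\E\lambda^{-\beta}\le(1-2\theta)^{-\beta}+\theta$, which is at most $e^{\beta b}$ for small enough $\theta$.
\end{proof}

\subsection{Proofs of the main results}

We may assume throughout that the input $x$ is long and that $m$ grows with $|x|$. In the hardness proofs, we may also assume $b\le1$.

\begin{proof}[Proof of Theorem~\ref{thm:vn}]
Containment is Lemma~\ref{lem:pspace}. For hardness, apply Lemma~\ref{lem:hard} to a polynomial-space machine, with $\beta=0$ and $n=\lceil m^{2/\delta}\rceil$. If $x$ is rejected, then $\D\le b$. If $x$ is accepted, then, since $\lambda\le1$ always,
\[
\D\ge\frac w4\,n\log4=\Omega(n/m)\ge n^{1-\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich} and Corollary~\ref{cor:hell}]
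Item 1 combines Theorem~\ref{thm:schatten} with Lemmas~\ref{lem:entropic} and~\ref{lem:qszkhard}.

For items 2 and 3, containment is Lemma~\ref{lem:pspace}. By \eqref{eq:pure}, for pure $\rho$ the quantity in question equals
\[
\frac{1-e^{(\alpha-1)R_\beta}}{1-\alpha}
\]
for a constant $\beta\ge0$. This is a continuous increasing function of $R_\beta$ that vanishes at $0$. As $R_\beta\to\infty$, it tends to $\frac1{1-\alpha}$ if $\alpha<1$ and to infinity if $\alpha>1$. Apply Lemma~\ref{lem:hard} with $n=m^2$. On rejected inputs, $R_\beta$ is below any prescribed positive constant. On accepted inputs, $R_0=\Omega(m)$ if $\beta=0$, and $R_\beta\ge n\log4-O(m)$ if $\beta>0$. This proves hardness.

The corollary is the case $\alpha=1/2$, with $Q$ equal to $Q_{1/2,1}$, $Q_{1/2,1/2}$, $\widehat Q_{1/2}$, or $Q_{1/2,\infty}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
Item 1 is Lemma~\ref{lem:near}. For pure $\rho$, we have $\D_{\alpha,1}=\ell\,\E(1-\lambda^{1/\ell})\le R_0$. Apply Lemma~\ref{lem:hard} with $\beta=0$. Rejected inputs give $\D_{\alpha,1}\le b$. Accepted inputs give
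\[
\D_{\alpha,1}\ge\frac w4\,\ell\,(1-4^{-n/\ell})=\Omega\bigl(\min\{\ell(n),n\}/m\bigr).
\]
For item 2, take $n$ to be a large enough power of $m$, and use Lemma~\ref{lem:pspace} for containment. For item 3, take $n=|x|$, so that $m=O(s(n))$. In both cases the bound tends to infinity.
\end{proof}

The same instances cover the generalized Hellinger divergences of Pitrik and Virosztek \cite{PV20}. On states, these have the form $1-\tr(\sigma f(\sigma^{-1/2}\rho\sigma^{-1/2}))$, where $f\ge0$ is operator monotone, is not affine, and satisfies $f(1)=1$. For pure $\rho$, this equals $1-f(0)-(f(y)-f(0))/y$ with $y=e^{R_1}$. It vanishes at $y=1$ and is strictly increasing in $y$, because $f$ is strictly concave. By Lemma~\ref{lem:hard} with $\beta=1$, each of these divergences is $\PSPACE$-hard to estimate within a sufficiently small additive constant.

\begin{thebibliography}{BASTS10}
\small
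\bibitem[AD15]{AD15} K. Audenaert and N. Datta. $\alpha$-$z$-R\'enyi relative entropies. \emph{J. Math. Phys.} 56, 2015.
\bibitem[BASTS10]{BASTS10} A. Ben-Aroya, O. Schwartz, and A. Ta-Shma. Quantum expanders: motivation and constructions. \emph{Theory Comput.} 6, 2010.
\bibitem[BDRV19]{BDRV19} I. Berman, A. Degwekar, R. Rothblum, and P. Vasudevan. Statistical difference beyond the polarizing regime. \emph{TCC}, 2019.
\bibitem[BGJ19]{BGJ19} R. Bhatia, S. Gaubert, and T. Jain. Matrix versions of the Hellinger distance. \emph{Lett. Math. Phys.} 109, 2019.
\bibitem[BGS06]{BGS06} S. Braunstein, S. Ghosh, and S. Severini. The Laplacian of a graph as a density matrix. \emph{Ann. Comb.} 10, 2006.
\bibitem[BGW25]{BGW25} J. Bao, M. Gao, and Q. Wang. On estimating the quantum Tsallis relative entropy. arXiv:2510.00752.
\bibitem[BGW26]{BGW26} J. Bao, M. Gao, and Q. Wang. On estimating quantum divergences with $p$-power means. arXiv:2611.01163.
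\bibitem[Bha97]{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Bor77]{Bor77} A. Borodin. On relating time and space to size and depth. \emph{SIAM J. Comput.} 6, 1977.
\bibitem[CCF02]{CCF02} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem[Csa76]{Csa76} L. Csanky. Fast parallel matrix inversion algorithms. \emph{SIAM J. Comput.} 5, 1976.
\bibitem[CW13]{CW13} K. Clarkson and D. Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
\bibitem[FL18]{FL18} B. Fefferman and C. Lin. A complete characterization of unitary quantum space. \emph{ITCS}, 2018.
\bibitem[GSLW19]{GSLW19} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. \emph{STOC}, 2019.
\bibitem[HL26]{HL26} Z. Hu and Y. Liu. On quantum interactive proofs with a laconic prover. arXiv:2609.39495.
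\bibitem[HT05]{HT05} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.
\bibitem[Liu25]{Liu25} Y. Liu. Quantum state testing beyond the polarizing regime and quantum triangular discrimination. arXiv:2303.01952.
\bibitem[LW25]{LW25} Y. Liu and Q. Wang. On estimating the trace of quantum state powers. \emph{SODA}, 2025.
\bibitem[Mah64]{Mah64} K. Mahler. An inequality for the discriminant of a polynomial. \emph{Michigan Math. J.} 11, 1964.
\bibitem[Mat13]{Mat13} K. Matsumoto. A new quantum version of $f$-divergence. arXiv:1311.4722.
\bibitem[MO17]{MO17} M. Mosonyi and T. Ogawa. Strong converse exponent for classical-quantum channel coding. \emph{Comm. Math. Phys.} 355, 2017.
\bibitem[Nef94]{Nef94} C. A. Neff. Specified precision polynomial root isolation is in NC. \emph{J. Comput. System Sci.} 48, 1994.
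\bibitem[PV20]{PV20} J. Pitrik and D. Virosztek. Quantum Hellinger distances revisited. \emph{Lett. Math. Phys.} 110, 2020.
\bibitem[QP26]{QP26} Quantum polarization in the full natural regime. Preprint, arXiv:2612.46995.
\bibitem[Sto83]{Sto83} L. Stockmeyer. The complexity of approximate counting. \emph{STOC}, 1983.
\bibitem[Ume62]{Ume62} H. Umegaki. Conditional expectation in an operator algebra, IV. \emph{K\=odai Math. Sem. Rep.} 14, 1962.
\bibitem[Val79]{Val79} L. Valiant. Completeness classes in algebra. \emph{STOC}, 1979.
\bibitem[Wan26]{Wan26} Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
\bibitem[Wat02]{Wat02} J. Watrous. Limits on the power of quantum statistical zero-knowledge. \emph{FOCS}, 2002.
\bibitem[Wat09]{Wat09} J. Watrous. Zero-knowledge against quantum attacks. \emph{SIAM J. Comput.} 39, 2009.
\end{thebibliography}

\end{document}
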